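# Equal Capacity and the Stability of Multi-market Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cournot competition in which firms divide fixed capacities among markets with concave revenues, and learn from their own marginal payoffs. We prove that the Nash equilibrium (NE) is stable for all revenues and all adjustment speeds if and only if the capacities are equal. With equal capacities, gradient adjustment converges globally for any convex cost. For every other capacity vector, there is one game whose unique NE is unstable, at some speeds, under every first-order learning rule. For gradient adjustment at a common speed, two capacity levels guarantee local stability of a nondegenerate NE, while three arbitrarily close levels can produce an attracting cycle. The results also apply to splittable routing on parallel links.

## 1. Introduction

An oligopoly equilibrium is a credible prediction when firms can find it by simple adjustments. Arrow and Hurwicz (1960) studied the gradient process, in which each player moves toward higher marginal payoff. Rosen (1965) proved its convergence under a monotonicity condition, and Okuguchi and Szidarovszky (1999) gave stability conditions for multiproduct firms. Hart and Mas-Colell (2003) showed that smooth uncoupled dynamics cannot stabilize equilibria in all games, so convergence has to come from the structure of a particular model.

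Zhang and Ghanem (2020) proposed such a structure. Their firms have equal capacity, such as the working time of a taxi driver, and share the concave revenue of each market in proportion to their inputs. The game need not be monotone or have a potential. They proved that it has a unique NE, and gave a Lyapunov argument for global stability when the cost is quadratic and all firms adjust at one speed. They also suggested that stability survives a mixture of learning rules. Their aim was to explain why the equilibrium can be observed. Actual drivers differ in hours and in how fast they learn, so it matters which of these symmetries is needed.

Without cost, the model is an atomic splittable routing game on parallel links with common delays. Orda, Rom and Shimkin (1993) proved uniqueness of its NE for convex delays and arbitrary capacities. Harks (2026) found the curvature bound that characterizes universal monotonicity. Without that bound, he proved local stability of *interior* rest points of regularized Frank–Wolfe dynamics on parallel links. Ghosh (2026) showed that continuous best-response dynamics on parallel links converge for two users at all speeds, and can cycle for more users with *user-specific* delays. For common delays he proved convergence in certain families of power functions. These results do not decide gradient learning with common delays and arbitrary curvature.

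We show that equal capacity is exactly the symmetry that is needed.

1. With equal capacities, gradient adjustment is globally stable for every convex cost and all individual speeds. Convergence persists under mixtures of learning rules, and the NE is the only correlated equilibrium (Theorem 1).
2. For every unequal capacity vector, even in a duopoly, there is a game with a unique NE in which no first-order rule is stable at all speeds (Theorem 2). First-order rules are smooth responses to a firm's own allocation and marginal payoffs that ignore market labels. They include the gradient and replicator rules.
3. For gradient adjustment at a common speed, two capacity levels guarantee local stability of a nondegenerate NE (Theorem 4). Three levels, however close, allow an attracting periodic orbit (Theorem 5).

In the counterexamples, all firms face the same prices and may enter every market.

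Section 2 defines the game and the learning rules, and Section 3 describes its equilibria. Sections 4 and 5 prove the two directions of the characterization, which is stated as Theorem 3. Section 6 treats a common speed. Section 7 bounds the size of fluctuations and concludes.

## 2. Game Setup

We index firms by $i\in N=\{1,\dots,n\}$, with $n\ge2$, and markets by $x\in E=\{1,\dots,m\}$.

**Strategies.** The capacities are $w_1\ge\dots\ge w_n>0$, with total $W$. Firm $i$ chooses $\mathbf s_i\ge0$ with $\sum_x s_{ix}=w_i$. We write $\mathbf S$ for the profile, $s_x=\sum_i s_{ix}$ for the load of market $x$, and $\mathbf s=(s_x)_x$.

**Payoffs.** Market $x$ has revenue $u_x$, with $u_x(0)=0$. Its price is $p_x(s)=u_x(s)/s$, with $p_x(0)=u_x'(0)$. Firm $i$ receives $\sum_x p_x(s_x)s_{ix}-c(\mathbf s_i)$. Its marginal payoffs are
$$g_{ix}=p_x(s_x)-a_xs_{ix}-\partial_xc(\mathbf s_i),\qquad a_x=-p_x'(s_x).$$
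Products of $a_x$ with allocations are read as zero when $s_x=0$. Since $a_xs_x=p_x-u_x'$, this makes $g_{ix}$ continuous under either assumption below.

For equal capacities we use the assumption of Zhang and Ghanem.

**Assumption 1.** Each $u_x$ is concave and $C^1$, and $c$ is convex and $C^1$. Either $c$ is strictly convex, or at most one $u_x$ fails to be strictly concave.

For general capacities we use the following.

**Assumption 2.** The cost is zero, each $p_x$ is $C^\infty$, and $u_x''<0$ on $[0,W]$.

A game is *standard* if it satisfies Assumption 2 and, on $[0,W]$, every $p_x$ is concave and every $u_x'$ is positive. Such a game is a routing game with delays $\mathrm{const}-p_x$. A parallel-link game with positive, strictly increasing, convex, $C^1$ delays has a unique NE (Orda, Rom and Shimkin, 1993). Hence every standard game has a unique NE. All our counterexamples are standard.

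**Gradient adjustment.** Given speeds $\gamma_i>0$, the process is
$$\dot{\mathbf s}_i=\gamma_i\,P_{T(\mathbf s_i)}\,\mathbf g_i, \tag{1}$$
where $P_{T(\mathbf s_i)}$ projects onto the tangent cone of the firm's simplex. Solutions are absolutely continuous and satisfy (1) almost everywhere.

**First-order rules.** A rule assigns a velocity $F(\mathbf v,\mathbf g)$ to an allocation $\mathbf v$ and marginal payoffs $\mathbf g$, for any number of markets. Call $(\mathbf v,\mathbf g)$ *strictly optimal* if $\mathbf g$ is constant on the support of $\mathbf v$ and strictly smaller elsewhere. Let $T_{\mathbf v}$ be the space of vectors that sum to zero and vanish outside that support. The rule is *first-order* if:

- (R1) Relabeling the markets relabels $F$ in the same way.
- (R2) $F$ vanishes at every strictly optimal pair.
- (R3) Near such a pair $(\mathbf v,\mathbf g)$, for allocations in $\mathbf v+T_{\mathbf v}$, the map $F$ is $C^1$ with values in $T_{\mathbf v}$. Moreover, $\boldsymbol\delta\cdot\partial_{\mathbf g}F(\mathbf v,\mathbf g)\boldsymbol\delta>0$ for all nonzero $\boldsymbol\delta\in T_{\mathbf v}$.

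Thus the firm stays out of clearly inferior markets and responds to small payoff differences among the others. Examples are the gradient rule and the replicator rule
$$F_x=v_x\Big(g_x-\frac{\mathbf v\cdot\mathbf g}{\mathbf v\cdot\mathbf 1}\Big).$$
The definition is modeled on the Riemannian dynamics of Mertikopoulos and Sandholm (2018). Firms may use different rules:
$$\dot{\mathbf s}_i=\gamma_iF_i(\mathbf s_i,\mathbf g_i). \tag{2}$$

## 3. Equilibrium

We first show that equilibrium supports are nested. We then show that the equilibrium and the curvature of the prices can be prescribed independently.

**Proposition 1.** *Under Assumption 2, a profile is a NE if and only if there are numbers $\nu_i$ such that*
$$s_{ix}=\frac{(p_x(s_x)-\nu_i)_+}{a_x}\quad\text{for all } i,x. \tag{3}$$
*In that case $\nu_1\le\dots\le\nu_n$, and $\nu_i=\nu_j$ exactly when $w_i=w_j$.*

*Proof.* We have $a_x>0$, because $(s^2p_x')'=su_x''$ and $2p_x'(0)=u_x''(0)$. The second derivative of firm $i$'s payoff in $s_{ix}$ is $2p_x'+s_{ix}p_x''$. It lies between $2p_x'$ and $u_x''$, so it is negative. A best response is therefore characterized by $g_{ix}\le\nu_i$, with equality on its support. This is (3). The sum of (3) over $x$ is strictly decreasing in $\nu_i$ wherever it is positive, which gives the ordering. ∎

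The firms serving market $x$ thus form a set $\{1,\dots,\ell_x\}$. The number of distinct positive values of $\ell_x$ is the number of *tiers*. It is at most the number of distinct capacities. The NE is *nondegenerate* if $p_x(s_x)\ne\nu_i$ for all $i,x$.

**Proposition 2.** *Take numbers $\nu_i$, $\bar p_x$, $a_x>0$ and $d_x>0$, and set $s^*_{ix}=(\bar p_x-\nu_i)_+/a_x$. Suppose that $w_i=\sum_xs^*_{ix}$ is positive for every $i$. Then there is a standard game with these capacities whose NE is $\mathbf S^*$, and in which*
$$p_x(s_x^*)=\bar p_x+C,\qquad p_x'(s_x^*)=-a_x,\qquad p_x''(s_x^*)=-d_x$$
*for a common constant $C$.*

*Proof.* Set
$$p_x(s)=\bar p_x+C-\frac{a_x^2}{d_x}\Big(e^{d_x(s-s_x^*)/a_x}-1\Big).$$
Then $p_x'<0$ and $p_x''<0$, so $u_x''<0$. For large $C$ we have $u_x'>0$ on $[0,W]$. Equation (3) holds with multipliers $\nu_i+C$. ∎

The *face* of a NE $\mathbf S^*$ is the set of profiles in which no firm uses a market outside its equilibrium support. Put $T_i=T_{\mathbf s_i^*}$, and let $\Pi_i$ be the orthogonal projection onto $T_i$. With $d_x=-p_x''(s_x^*)$, a displacement $(\delta_{ix})$ changes $g_{ix}$, to first order, by
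$$-(a_x\delta_{ix}+b_{ix}\sigma_x),\qquad\text{where}\quad \sigma_x=\sum_i\delta_{ix},\quad b_{ix}=a_x+d_xs^*_{ix}. \tag{4}$$

## 4. Stability and Learning with Equal Capacity

Here the capacities are equal and Assumption 1 holds. Define
$$\Phi_0(\mathbf s)=\sum_x\Big[\Big(1-\frac1n\Big)\int_0^{s_x}p_x(t)\,dt+\frac{u_x(s_x)}n\Big],\qquad \Phi(\mathbf s)=\Phi_0(\mathbf s)-nc(\mathbf s/n).$$
The function $\Phi_0$ is concave, and $\partial_x\Phi_0=p_x-a_xs_x/n$. Zhang and Ghanem showed that $\Phi$ has a unique maximizer $\mathbf s^*$ among feasible loads, and that in the unique NE every firm plays $\mathbf v^*=\mathbf s^*/n$. Cominetti, Correa and Stier-Moses (2009) use the corresponding potential for symmetric routing.

Put $\mathbf v=\mathbf s/n$ and $\mathbf e_i=\mathbf s_i-\mathbf v$, and define
$$\Psi(\mathbf S)=\big[\Phi(\mathbf s^*)-\Phi(\mathbf s)\big]+\sum_{i,x}a_xe_{ix}^2+\sum_i\big[c(\mathbf s_i)-c(\mathbf v)\big].$$

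**Proposition 3.** *The function $\Psi$ is continuous, and is positive except at $\mathbf S^*$. At every profile,*
$$\sum_i\mathbf g_i\cdot(\mathbf v^*-\mathbf s_i)\ge\Psi(\mathbf S). \tag{5}$$

*Proof.* We have $p_x-a_xs_{ix}=\partial_x\Phi_0-a_xe_{ix}$ and $\sum_i\mathbf e_i=0$. Therefore
$$\sum_{i,x}(p_x-a_xs_{ix})(v_x^*-s_{ix})=\nabla\Phi_0(\mathbf s)\cdot(\mathbf s^*-\mathbf s)+\sum_{i,x}a_xe_{ix}^2 .$$
By concavity, the first term on the right is at least $\Phi_0(\mathbf s^*)-\Phi_0(\mathbf s)$. By convexity, $-\nabla c(\mathbf s_i)\cdot(\mathbf v^*-\mathbf s_i)\ge c(\mathbf s_i)-c(\mathbf v^*)$. Adding these gives (5).

Continuity at zero loads follows from $a_xe_{ix}^2\le s_x(p_x-u_x')$. The three terms of $\Psi$ are nonnegative, the last by Jensen's inequality.

Suppose $\Psi=0$. Then $\mathbf s=\mathbf s^*$. If $c$ is strictly convex, every $\mathbf e_i$ vanishes. Otherwise, each strictly concave market has $s_x=0$ or $a_x>0$, and in both cases $e_{ix}=0$. At most one market remains, and $\sum_xe_{ix}=0$ settles it. ∎

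Inequality (5) says that the NE is globally variationally stable in the sense of Mertikopoulos and Zhou (2019), with no restriction on curvature. Its consequences follow by known arguments; part (c) below uses that of Ui (2008). Along a path of play, define the linearized regret
$$R_i(t)=\int_0^t\mathbf g_i\cdot(\mathbf v^*-\mathbf s_i)\,dt'.$$

**Theorem 1.** *Let the capacities be equal and let Assumption 1 hold.*

*(a) For all speeds, the NE is globally asymptotically stable under (1).*

*(b) Every uniformly continuous path on which all $R_i$ are bounded above converges to the NE. The bound holds for a firm that uses gradient adjustment, uses the replicator rule from an allocation of full support, always plays a best response, or copies the current allocation of such a firm.*

*(c) The NE is the only correlated equilibrium.*

*Proof.* The vector $\mathbf g_i-P_{T(\mathbf s_i)}\mathbf g_i$ lies in the normal cone at $\mathbf s_i$. Hence, for every fixed feasible allocation $\mathbf y$ of a firm following (1),
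$$\frac{d}{dt}\frac{\|\mathbf s_i-\mathbf y\|^2}{2\gamma_i}\le-\mathbf g_i\cdot(\mathbf y-\mathbf s_i). \tag{6}$$
By (5), the function $V=\sum_i\|\mathbf s_i-\mathbf v^*\|^2/(2\gamma_i)$ satisfies $\dot V\le-\Psi$. The strategy space is compact, so (a) follows.

In (b), inequality (5) gives $\int_0^\infty\Psi\,dt<\infty$. Uniform continuity forces $\Psi\to0$, so $\mathbf S\to\mathbf S^*$. For a gradient learner, (6) bounds $R_i$. For a replicator learner, the nonnegative function $\gamma_i^{-1}\sum_xv_x^*\log(v_x^*/s_{ix})$ has derivative $-\dot R_i$. A best responder has $\dot R_i\le0$. Two firms with the same allocation have the same $\dot R_i$.

In a correlated equilibrium, firm $i$ cannot gain by replacing its recommendation $\mathbf s_i$ with $\mathbf s_i+t(\mathbf v^*-\mathbf s_i)$. Letting $t\downarrow0$ gives $\mathbb E[\mathbf g_i\cdot(\mathbf v^*-\mathbf s_i)]\le0$. Then $\mathbb E\Psi=0$ by (5), which proves (c). ∎

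This proof includes profiles where a firm is absent from a market that its rivals serve. The boundary argument of Zhang and Ghanem, which discards empty markets, does not treat them. Section 6 shows that such profiles are decisive when capacities differ.

## 5. Instability with Unequal Capacity

The converse has two ingredients. All first-order rules have the same linearization, up to speed, at a uniform allocation. We then build a game in which a firm with a uniform allocation is destabilized by the best responses of a smaller rival.

**Proposition 4.** *Under Assumption 2, let $\mathbf S^*$ be a nondegenerate NE. On its face, the linearization of (2) is*
$$\dot{\boldsymbol\delta}_i=-\gamma_iG_i\sum_kJ_{ik}\boldsymbol\delta_k,\qquad\text{where}\quad \sum_kJ_{ik}\boldsymbol\delta_k=\Pi_i\,(a_x\delta_{ix}+b_{ix}\sigma_x)_x ,$$
*and $G_i:T_i\to T_i$ is invertible. If $\mathbf s_i^*$ is uniform over all markets, $G_i$ is a positive multiple of the identity.*

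*Proof.* The equilibrium pair $(\mathbf s_i^*,\mathbf g_i^*)$ is strictly optimal. It remains so under small changes of the allocation in $T_i$ and of the marginal payoffs in $T_i^\perp$. By (R2), the derivative of $F_i$ vanishes in these directions. Thus $\partial_{\mathbf g}F_i=G_i\Pi_i$, and $G_i$ is invertible by (R3). Now apply (4).

At a uniform allocation, the pair is fixed by all permutations of the markets. By (R1), $G_i\Pi_i$ commutes with them, so it is a linear combination of $I$ and $\mathbf 1\mathbf 1^{\mathsf T}$. Hence $G_i$ is scalar, and it is positive by (R3). ∎

Suppose the capacities are not all equal. Let $j$ be the last firm with $w_j>w_n$. The block $J_{nn}$ is positive definite, since it is the compression to $T_n$ of the diagonal matrix with entries $2a_x+d_xs^*_{nx}>0$. Define
$$\tilde J=J_{jj}-J_{jn}J_{nn}^{-1}J_{nj}.$$
This is the matrix that firm $j$ faces when firm $n$ best responds and the others stand still.

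**Proposition 5.** *For any unequal capacities there is a standard game with a nondegenerate NE at which $\mathbf s_j^*$ is uniform and $-\tilde J$ has an eigenvalue with positive real part.*

*Proof.* **The game.** Let $\rho=w_n/w_j\in(0,1)$, and let $M$ be a large integer. There are six types of markets. The number $\theta_x$ will be the ratio $s_{nx}^*/s_{jx}^*$, and $q_x$ will fix the curvature.

| Type | Number of markets | $\theta_x$ | $q_x$ |
|---|---|---|---|
| I | $1$ | $1/(4M^2)$ | $M^6$ |
| II | $1$ | $1-2/M^2$ | $M^7/4$ |
| III | $M$ | $1/M^2$ | $M^{12}$ |
| IV | $M^3$ | $1-2/M^3$ | $M^{12}$ |
| V | $1$ | $\theta_{\rm V}$ | $M^{12}$ |
| VI | $m-M^3-M-3$ | $0$ | $M^{12}$ |

Choose $\theta_{\rm V}\in[(1-\rho)/2,(1+\rho)/2]$ so that $m=\rho^{-1}\sum_x\theta_x$ is an integer. This is possible because the interval has length $\rho$. Since $m=M^3/\rho+O(1)$, the last row has a positive count for large $M$.

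Let $E'$ be the set of markets of types I–V. Put $a_x=1/(1-\theta_x)$ on $E'$ and $a_x=1/2$ on type VI. Put $z=w_j/m$ and $\bar p_x=a_xz$, and set
$$\nu_i=-\frac{w_i-w_j}{\sum_x1/a_x}\quad(i\le j),\qquad \nu_i=z\quad(i>j).$$
The profile of Proposition 2 has $s^*_{ix}=z-\nu_i/a_x$ for $i\le j$, and $s^*_{ix}=z\theta_x$ for $i>j$. It has the required capacities, it is nondegenerate, and $s_{jx}^*=z$.

Define $d_x$ by $q_x=2a_x+d_xz\theta_x$ on $E'$, and by $q_x=2a_x+d_xz$ on type VI. All $d_x$ are positive for large $M$, so Proposition 2 supplies the game.

**The eigenvalue equation.** Let $\boldsymbol\delta\in T_j$ and $\boldsymbol\delta'\in T_n$ be complex displacements of firms $j$ and $n$, with sum $\boldsymbol\sigma$. The number $\lambda$ is an eigenvalue of $-\tilde J$ if $\boldsymbol\delta\ne0$ and, for some $\mu$,
$$(\lambda+a_x)\delta_x+b_{jx}\sigma_x=\mu\quad(x\in E),\qquad a_x\delta_x'+b_{nx}\sigma_x=1\quad(x\in E').$$
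On $E'$, put $\eta_x=b_{jx}/q_x$ and $r_x=a_x(1+\eta_x)$. On type VI, put $\eta_x=0$ and $r_x=q_x$. Solving market by market gives
$$\delta_x=\frac{\mu-\eta_x}{\lambda+r_x},\qquad \sigma_x=\frac{1+a_x\delta_x}{q_x}\ \text{ on }E',\qquad\sigma_x=\delta_x\ \text{ on type VI}.$$
For $\operatorname{Re}\lambda>0$, the constraint $\sum_x\delta_x=0$ determines
$$\mu(\lambda)=\sum_x\frac{\eta_x}{\lambda+r_x}\Big/\sum_x\frac1{\lambda+r_x}.$$
The remaining constraint, $\sum_x\sigma_x=0$, becomes
$$Z(\lambda):=\sum_{x\in E'}\frac{\lambda+a_x(1+\mu)}{q_x(\lambda+r_x)}+\sum_{x\notin E'}\frac{\mu}{\lambda+r_x}=0 .$$

**The limit.** On $E'$ we have $\eta_x=\theta_x^{-1}(1+O(a_x/q_x))\sim\theta_x^{-1}$ as $M\to\infty$. For types I, II, III and IV, the rates $r_x$ are therefore asymptotic to $4M^2$, $M^2$, $M^2$ and $M^3$. For type V, the numbers $a_x$, $\eta_x$ and $r_x$ are bounded.

Set $\lambda=M^2\xi$, with $\xi$ in a compact subset of the open right half-plane. The denominator of $\mu$ tends to $1$, because of type IV. In its numerator, type III contributes $(M+o(M))/(\xi+1)$ and the other types contribute $O(1)$. Hence $\mu/M\to1/(\xi+1)$ uniformly.

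In $M^6Z$, the term of type I tends to $\xi/(\xi+4)$, and the term of type II tends to $2/(\xi+1)^2$. Types III, IV, V and VI contribute $O(M^{-5})$, $O(M^{-2})$, $O(M^{-6})$ and $O(M^{-2})$. Thus
$$M^6Z(M^2\xi)\longrightarrow\frac{\xi^3+2\xi^2+3\xi+8}{(\xi+4)(\xi+1)^2}$$
locally uniformly.

The cubic is increasing on the real line and equals $2$ at $\xi=-2$. So its only real root is below $-2$. The three roots sum to $-2$, so the other two have positive real part. By Hurwitz's theorem, $Z$ has a zero in the right half-plane for large $M$. At that zero $\boldsymbol\delta\neq0$, since $\mu=O(M)$ while $\eta_x\sim4M^2$ on type I. ∎

**Theorem 2.** *For every $n\ge2$ and all capacities that are not all equal, there is a standard game with the following property. For any first-order rules $F_1,\dots,F_n$, its unique NE is unstable under (2) for a nonempty open set of speeds.*

*Proof.* Take the game of Proposition 5. By Proposition 4, we can choose $\gamma_j$ so that $\gamma_jG_j=I$. Let $\gamma_n=1/\varepsilon$, and for now give every other firm speed zero. The nonzero eigenvalues of the linearization are then the nonzero roots of
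$$\det\begin{pmatrix}\lambda I+J_{jj}&J_{jn}\\ J_{nj}&\varepsilon\lambda G_n^{-1}+J_{nn}\end{pmatrix}.$$
As $\varepsilon\to0$, this polynomial tends to $\det J_{nn}\cdot\det(\lambda I+\tilde J)$. For small $\varepsilon$ it therefore has a root with positive real part.

This eigenvalue persists when the other speeds are made small and positive, and under all further small changes of speeds. Near the NE, (2) restricts to a $C^1$ system on the face. An eigenvalue with positive real part implies Lyapunov instability. ∎

Theorems 1 and 2 together give the main result.

**Theorem 3.** *For capacities $w_1,\dots,w_n$, the following are equivalent.*

*(i) The capacities are equal.*

*(ii) In every standard game with these capacities, the NE is globally asymptotically stable under gradient adjustment at all speeds.*

*(iii) There are first-order rules under which the NE of every standard game with these capacities is Lyapunov stable at all speeds.*

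For a duopoly, continuous best-response dynamics converge at all speeds (Ghosh, 2026, Theorem 7.1). Theorem 2 therefore separates best-response learning from every first-order rule.

## 6. Stability at a Common Speed

Theorem 2 uses differences in speed. We now take $\gamma_i=1$ in (1), which is the process of Zhang and Ghanem, and show that unequal capacity alone can cause persistent oscillation. Assumption 2 holds throughout. The method is to reduce the spectrum to a determinant with one row per tier.

**Proposition 6.** *Near a nondegenerate NE, the face is invariant, and on it the process is $\dot{\mathbf s}_i=\Pi_i\mathbf g_i$. A nearby solution starting at distance $\varepsilon$ from the face reaches it in time $O(\varepsilon)$, after moving a distance $O(\varepsilon)$.*

*Proof.* The projection of $\mathbf g_i$ has coordinates $g_{ix}-\nu$ on the set $\{x:s_{ix}>0\text{ or }g_{ix}>\nu\}$, and zero elsewhere. Here $\nu$ is the mean of $\mathbf g_i$ on that set.

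By nondegeneracy, there is $\beta>0$ such that, near the NE, $|g_{ix}-\nu_i|<\beta/(4m)$ on the equilibrium support and $g_{ix}<\nu_i-\beta$ outside it. On the face, the projection is therefore $\Pi_i\mathbf g_i$.

If firm $i$ has a positive outside coordinate, then $\nu\le\nu_i-3\beta/(4m)$. Each coordinate in its equilibrium support then grows at rate at least $\beta/(2m)$. Its total outside allocation falls at least that fast until it vanishes. Velocities are bounded, and the claim follows. ∎

So exponential stability of the NE, and attraction to a small periodic orbit around it, can both be checked on the face.

Let $K$ be the set of positive values of $\ell_x$. It contains $n$. For served markets, define
$$B_{kx}=\sum_{i\le k}b_{ix}\quad(k\le\ell_x),\qquad h_x=a_x+B_{\ell_xx}=(\ell_x+1)a_x+d_xs_x^* .$$
Then $h_x=(\ell_x-1)a_x-u_x''>0$. Put
$$\alpha_l=\sum_{\ell_x=l}\frac1{\lambda+h_x},\qquad\kappa_k=\sum_{\ell_x>k}\frac1{\lambda+a_x},\qquad\beta_{kl}=\sum_{\ell_x=l}\frac{B_{kx}}{(\lambda+a_x)(\lambda+h_x)}\quad(k<l).$$
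Let $Q(\lambda)$ be the matrix indexed by $K$ whose $(k,l)$ entry is $\alpha_l$ for $l<k$, is $\alpha_k+\kappa_k$ for $l=k$, and is $-\beta_{kl}$ for $l>k$.

**Proposition 7.** *In the half-plane $\operatorname{Re}\lambda>-\min\{a_x,h_x:\ell_x\ge1\}$, the eigenvalues of the linearization on the face are the zeros of $\det Q$, with the same multiplicities.*

*Proof.* On $\bigoplus_x\mathbb R^{\ell_x}$, let $J$ be block diagonal with blocks $a_xI+(b_{ix})_{i\le\ell_x}\mathbf 1^{\mathsf T}$. Its eigenvalues are among the $a_x$ and $h_x$, so $\lambda I+J$ is invertible in the half-plane.

Let $L$ be the map to $\mathbb R^n$ that sums each firm's coordinates. The linearization is the compression of $-J$ to $\ker L$. By Jacobi's identity for complementary minors, its characteristic polynomial is
$$\det(\lambda I+J)\,\det\!\big(L(\lambda I+J)^{-1}L^{\mathsf T}\big)\big/\det(LL^{\mathsf T}).$$

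Let $\boldsymbol\delta=(\lambda I+J)^{-1}L^{\mathsf T}\mathbf y$ and $\mu_k=y_1+\dots+y_k$. Summing the equations $(\lambda+a_x)\delta_{ix}+b_{ix}\sigma_x=y_i$ gives
$$\sigma_x=\frac{\mu_{\ell_x}}{\lambda+h_x},\qquad\sum_{i\le k}\delta_{ix}=\frac{\mu_k-B_{kx}\sigma_x}{\lambda+a_x}\quad(k<\ell_x).$$
The $k$-th partial sum of $L\boldsymbol\delta$ is therefore
$$\sum_{l\in K,\ l\le k}\alpha_l\mu_l+\kappa_k\mu_k-\sum_{l\in K,\ l>k}\beta_{kl}\mu_l .$$
In these coordinates, a column $k\notin K$ has only the diagonal entry $\kappa_k$. Hence
$$\det\!\big(L(\lambda I+J)^{-1}L^{\mathsf T}\big)=\det Q\cdot\prod_{k\notin K}\kappa_k .$$
Each of these $\kappa_k$ has positive real part, and so is nonzero. ∎

**Theorem 4.** *Under Assumption 2, every nondegenerate NE with at most two tiers is locally exponentially stable under gradient adjustment at a common speed. In particular, this holds whenever there are at most two distinct capacities.*

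*Proof.* With one tier, $\det Q=\alpha_n$, which has positive real part for $\operatorname{Re}\lambda\ge0$. With $K=\{k,n\}$,
$$\det Q=\alpha_k\alpha_n\Big(\frac{\kappa_k}{\alpha_k}+\frac\Gamma{\alpha_n}\Big),\qquad\Gamma=\sum_{\ell_x=n}\Gamma_x,\qquad\Gamma_x=\frac{\lambda+e_x}{(\lambda+a_x)(\lambda+h_x)},$$
where $e_x=a_x+B_{kx}$.

Concavity of revenue gives $b_{ix}\ge a_x(1-2s^*_{ix}/s^*_x)$. Only firm 1 can hold more than half of a market, so $b_{1x}\ge-a_x$ and $b_{ix}\ge0$ for $i\ge2$. Thus, when $\ell_x=n$,
$$0\le e_x\le h_x,\qquad h_x\ge a_x .$$

Replace each $d_x$ by $td_x$, for $t\in[0,1]$. These inequalities, and the positivity of all $h_x$, are preserved. At $t=0$, the matrix $J$ is symmetric positive definite, so the linearization is stable. By continuity of eigenvalues, it suffices to show that the inequalities exclude zeros of $\det Q$ on the imaginary axis.

At $\lambda=0$ the determinant is positive. By conjugation and rescaling, the other cases reduce to $\lambda=\mathrm i$. There $\kappa_k$ and $\alpha_k$ lie in the open fourth quadrant, so $\operatorname{Re}(\kappa_k/\alpha_k)>0$. It remains to show that $\operatorname{Re}(\Gamma/\alpha_n)>0$.

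Let $y$ be the mean of $h_x$ over the markets with $\ell_x=n$, with weights $(1+h_x^2)^{-1}$. Then $1/\alpha_n$ is a positive multiple of $y+\mathrm i$. We claim that
$$(1+h_x^2)\operatorname{Re}\big[(y+\mathrm i)\Gamma_x\big]>\frac{y-h_x}{4y}. \tag{7}$$
The weighted sum of the right sides is zero, so (7) completes the proof.

Drop the subscript $x$. The left side of (7) is affine in $e$, so we check the two endpoints. At $e=h$ it equals $(1+h^2)(1+ay)/(1+a^2)\ge1$, while the right side is below $1/4$. At $e=0$ it equals $(1+ay+hy-ah)/(1+a^2)$. In that case the difference of the two sides, multiplied by $4y(1+a^2)$, is
$$3y+h+h(a-2y)^2+ay(4y-a)\ \ge\ 3y+h+a(a^2-5ay+8y^2)>0 .$$
Here we used $h\ge a$. ∎

A third tier allows a feedback loop with enough lag to oscillate. Our construction uses sharply curved prices, so that loads settle quickly while market shares move slowly. Ghosh (2026, Section 9.1.3) also combines this separation of time scales with a Hopf bifurcation, for best responses with user-specific delays.

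**Proposition 8.** *For every $\varepsilon>0$ there is a smooth family of standard games, indexed by $r$ near $1$, with the following properties.*

*(a) There are $225$ firms and three distinct capacities, with $w_1/w_n<1+\varepsilon$. The capacities and the nondegenerate NE do not depend on $r$.*

*(b) The parameter is $r=h_{x_0}$, for a market $x_0$ served only by firm 1. It affects no other market.*

*(c) At some $r_0$, the linearization on the face has a simple pair of nonzero imaginary eigenvalues $\lambda(r_0),\overline{\lambda(r_0)}$, with $\operatorname{Re}\lambda'(r_0)<0$. All its other eigenvalues have negative real part.*

*Proof.* **The game.** We take $K=\{1,15,225\}$ and relabel these tiers $1,2,3$. Let $M$ be a large integer. For a market in tier 2 or 3, let $\theta_x$ be the share held by the firms of the preceding tier, that is, by firm 1 or by firms $1,\dots,15$ respectively.

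| Tier | Number of markets | $a_x$ | $\theta_x$ | $h_x$ |
|---|---|---|---|---|
| 1 | $1$ | $1/10$ | | $r$ |
| 2 | $M^2$ | $1/10$ | $11/12$ | $M^4$ |
| 2 | $50M^2$ | $46$ | within $1/M$ of $1/15$ | $M^4$ |
| 3 | $M$ | $1/10$ | $11/12$ | $1836M$ |
| 3 | $50M$ | $46$ | within $1/M$ of $1/15$ | $1836M$ |

To realize these shares, give firm 1 the multiplier $0$, and firms $2,\dots,15$ the multiplier $2$. Give $x_0$ the price $1$. A tier-2 price $\bar p>2$ yields the share $\bar p/(15\bar p-28)$, which runs from $1$ to $1/15$. Choose the two tier-2 prices accordingly.

Give the other 210 firms a multiplier $\nu$ above both prices. A tier-3 price $\bar p>\nu$ yields the share
$$\frac{15\bar p-28}{15\bar p-28+210(\bar p-\nu)},$$
which again runs from $1$ to $1/15$. The price in the last row may be arbitrarily large. Raising it increases all capacities by the same amount, so we can ensure $w_1/w_n<1+\varepsilon$.

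The last column determines $d_x$, which is positive for large $M$. Proposition 2 now gives (a) and (b).

**The spectrum.** We work in the half-plane $\Omega=\{\operatorname{Re}\lambda\ge-1/20\}$. Define
$$\tau=\frac1{\lambda+1/10}+\frac{50}{\lambda+46}=\frac{51(\lambda+1)}{(\lambda+1/10)(\lambda+46)},$$
$$\Theta=\frac1\tau\Big(\frac{11/12}{\lambda+1/10}+\frac{50/15}{\lambda+46}\Big)=\frac{\lambda+10}{12(\lambda+1)},$$
$$\zeta_2=\frac{M^4}{\lambda+M^4},\qquad\zeta_3=\frac{1836M}{\lambda+1836M}.$$
The functions $\Theta$, $\zeta_2$, $\alpha_1/\tau$ and $1/((\lambda+a_x)\tau)$ are bounded on $\Omega$, uniformly in $M$. We have
$$\kappa_1=(M^2+M)\tau,\qquad\kappa_2=M\tau,\qquad\alpha_1=\frac1{\lambda+r},\qquad\alpha_2=O(M^{-2}),\qquad\alpha_3=\frac{\zeta_3}{36}.$$
In tiers 2 and 3, the sum $B_{kx}$ over the preceding tier equals $\theta_xh_x+O(1)$. Also $0\le B_{1x}\le h_x$. Hence, uniformly on $\Omega$,
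$$\beta_{12}=M^2\tau\zeta_2\,(\Theta+O(1/M)),\qquad\beta_{23}=M\tau\zeta_3\,(\Theta+O(1/M)),\qquad\beta_{13}=M\tau\zeta_3\,O(1).$$

Let $\chi=1+\alpha_2/(M\tau)$. Since $\alpha_2$ and $\tau$ lie in a common quadrant, $|\chi|\ge1$. Divide the first two rows of $Q$ by $M^2\tau$ and $M\tau$, and its last two columns by $\chi$ and $\zeta_3$. These factors have no zeros or poles in $\Omega$. The result is
$$\begin{pmatrix}1&-\Theta\zeta_2/\chi&0\\0&1&-\Theta\\ \alpha_1&0&1/36\end{pmatrix}+O(1/M).$$
The factor $\zeta_2/\chi$ is bounded and tends to $1$ on compact sets, and $\alpha_1\to0$ at infinity. Thus $36$ times this determinant converges, uniformly on all of $\Omega$, to
$$D(\lambda,r)=1+\frac{(\lambda+10)^2}{4(\lambda+1)^2(\lambda+r)} .$$
The convergence is also uniform for complex $r$ near $1$.

The zeros of $D$ are the roots of
$$\lambda^3+(r+\tfrac94)\lambda^2+(2r+6)\lambda+r+25 .$$
At $r=1$ this polynomial is $(\lambda+\frac{13}4)(\lambda^2+8)$. Implicit differentiation at $\lambda=\mathrm i\sqrt8$ gives $\operatorname{Re}(d\lambda/dr)=-4/11$.

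Since $D\to1$ at infinity, for $r$ near $1$ it is bounded away from zero on $\Omega$ outside small discs around $\pm\mathrm i\sqrt8$. By Rouché's theorem, for large $M$ the function $\det Q$ has exactly two zeros in $\Omega$, both simple. They are analytic in $r$ and converge, with their derivatives, to those of $D$. They therefore cross the imaginary axis transversally at some real $r_0$ near $1$. Proposition 7 gives (c). ∎

We use the Hopf theorem in the following form (Kuznetsov, 2004, Sections 3.5 and 5.4). Suppose a smooth family satisfies (c), and the cubic normal-form coefficient $c_1$ has negative real part. Then a small attracting periodic orbit exists for $r$ slightly below $r_0$.

To compute $c_1$, take right and left eigenvectors $\boldsymbol\varphi,\boldsymbol\psi$ for $\lambda(r_0)$, with $\boldsymbol\psi^{\mathsf T}\boldsymbol\varphi=1$. Let $f_3$ be the cubic part of the vector field. Then $c_1$ is the coefficient of $z^2\bar z$ in $\boldsymbol\psi^{\mathsf T}f_3(z\boldsymbol\varphi+\bar z\bar{\boldsymbol\varphi})$, plus terms that depend only on the linear and quadratic parts.

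**Theorem 5.** *For every $\varepsilon>0$ there is a standard game with three distinct capacities, all within a factor $1+\varepsilon$, in which gradient adjustment at a common speed has an unstable unique NE and an attracting periodic orbit. In particular, play fails to converge from a nonempty open set of initial profiles.*

*Proof.* Take the family of Proposition 8. Let $s^*$ be the equilibrium load of $x_0$, and write $t=s-s^*$. Let $\vartheta$ be a smooth function of compact support that equals $1$ near zero. Subtract $At^4\vartheta(t/\epsilon')$ from $p_{x_0}$.

For each $A>0$, this change has $C^2$ norm $O(A\epsilon'^2)$. For small $\epsilon'$ the games therefore remain standard. Their NE is unchanged, and so are the linear and quadratic parts of the vector field.

Let $\mathbf e$ be the unit vector of the coordinate $s_{1x_0}$, and let $\Pi$ project onto the tangent space of the face. On the face, $g_{1x_0}=u_{x_0}'$. Thus $f_3$ changes by $-4As^*(\mathbf e^{\mathsf T}\boldsymbol\delta)^3\,\Pi\mathbf e$.

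The derivative of the linearization with respect to $r$ is $-\Pi\mathbf e\mathbf e^{\mathsf T}$, so
$$\lambda'(r_0)=-(\boldsymbol\psi^{\mathsf T}\Pi\mathbf e)(\mathbf e^{\mathsf T}\boldsymbol\varphi).$$
In particular $\mathbf e^{\mathsf T}\boldsymbol\varphi\ne0$. It follows that $c_1$ changes by
$$12As^*\,|\mathbf e^{\mathsf T}\boldsymbol\varphi|^2\,\lambda'(r_0).$$
Since $\operatorname{Re}\lambda'(r_0)<0$, a large $A$ makes $\operatorname{Re}c_1<0$.

For $r$ slightly below $r_0$, the NE is unstable and a small periodic orbit attracts within the face. By Proposition 6, it attracts a neighborhood in the full strategy space. ∎

## 7. The Size of Fluctuations

The game in Theorem 5 depends on $\varepsilon$. For fixed revenues, nearly equal capacities allow only small fluctuations of the loads. Let $H=\sum_i(w_i/W)^2$ be the Herfindahl index of the capacities. Let $\hat{\mathbf s}$ maximize $\Phi_0$ among loads with total $W$. This is the equilibrium load when the same total capacity is divided equally.

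**Proposition 9.** *Under Assumption 2, let $\bar a_x=\max_{[0,W]}|p_x'|$. For all speeds, every solution of (1) satisfies*
$$\limsup_{t\to\infty}\frac1t\int_0^t\big[\Phi_0(\hat{\mathbf s})-\Phi_0(\mathbf s)\big]\,dt'\le\frac14\Big(H-\frac1n\Big)\sum_x\bar a_x\hat s_x^2 .$$

*Proof.* Put $\mathbf y_i=(w_i/W)\hat{\mathbf s}$, $\mathbf f_i=\mathbf y_i-\hat{\mathbf s}/n$ and $\mathbf e_i=\mathbf s_i-\mathbf s/n$. Both $\sum_i\mathbf e_i$ and $\sum_i\mathbf f_i$ vanish. As in Proposition 3,
$$\sum_i\mathbf g_i\cdot(\mathbf y_i-\mathbf s_i)=\nabla\Phi_0(\mathbf s)\cdot(\hat{\mathbf s}-\mathbf s)+\sum_{i,x}a_xe_{ix}(e_{ix}-f_{ix})\ge\Phi_0(\hat{\mathbf s})-\Phi_0(\mathbf s)-\frac14\sum_{i,x}\bar a_xf_{ix}^2 .$$
We have $\sum_if_{ix}^2=(H-1/n)\hat s_x^2$. By (6), the time integral of the left side is bounded above. Divide by $t$ and take the limit. ∎

Since $\Phi_0$ is strongly concave under Assumption 2, the long-run mean squared distance of the loads from $\hat{\mathbf s}$ is $O(H-1/n)$.

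The counterexamples use many markets, and we have not minimized their size. They also use sharply concave prices, and some such curvature is necessary. By Harks (2026), the game is monotone if $-sp_x''\le\big(2+\frac4{n-1}\big)|p_x'|$ in every market, which includes all convex prices under Assumption 2. We do not know whether the local stability in Theorem 4 is global for two capacity levels.

For applications, the lesson concerns what must be checked before observed allocations are read as an equilibrium. When drivers work equal hours, diminishing returns suffice for gradient learning to converge, however much their speeds differ. When their hours differ, diminishing returns and a unique equilibrium no longer suffice, and stability requires further knowledge of the revenue curves or of the adjustment process.
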